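# GLOBAL STABILIZATION OF ASYMPTOTICALLY CONTROLLABLE AFFINE SYSTEMS BY SAMPLED-DATA SWITCHING AMONG $n+1$ SMOOTH FEEDBACK LAWS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider smooth control-affine systems on $\Re^n$ whose drift vanishes at the origin and whose control set is closed, convex and contains zero. We prove that such a system is globally asymptotically controllable if and only if, for every $h>0$, it can be globally asymptotically stabilized by choosing at each sampling time one of $n+1$ smooth static feedback laws. The chosen law runs in continuous time until the next sample. Stability holds for all sampling schedules with gaps at most $h$ and under small state-dependent disturbances. The laws depend on $h$ and are defined on open subsets of $\Re^n\setminus\{0\}$, or on all of this set if the drift is backward complete. An example shows that $n-1$ laws do not suffice in general.

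# 1. Introduction

Consider the control system

$$\dot x(t)=f(x(t),u(t)),\qquad x(t)\in\Re^n,\quad u(t)\in U\subseteq\Re^m \tag{1.1}$$

under a feedback applied with zero-order hold at times $0=\tau_0<\tau_1<\dots$:

$$u(t)=k(x(\tau_i)),\qquad t\in[\tau_i,\tau_{i+1}). \tag{1.2}$$

Karafyllis and Kravaris [11] asked when (1.1) can be stabilized with *positive sampling rate*. This means that one bound $h$ on the gaps $\tau_{i+1}-\tau_i$ gives global asymptotic stability, for every schedule that respects the bound. They found a sufficient condition in terms of a chain of sets, each of which is driven into the preceding ones by a constant control. The obvious necessary condition is asymptotic controllability. The distance between the two has been approached from several directions:

∗ Asymptotic controllability yields a discontinuous stabilizer [5,19]. The admissible sampling period may shrink near the origin and near infinity, so a fixed period guarantees only semiglobal practical stability. Designs based on approximate discrete-time models give guarantees of the same kind [16].

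∗ A fixed period gives global results under structural assumptions, such as homogeneity of degree zero [8] or feedforward form [12].

∗ Asymptotically controllable systems admit patchy and hybrid stabilizers [1,7,17]. In general these constructions use infinitely many modes and give no uniform lower bound on the time between switchings.

∗ Finitely many modes are known to suffice in particular cases, such as the nonholonomic integrator [9] and fully actuated systems on compact manifolds [15].

∗ One may assign a piece of open-loop control to each sampled state [14]. The controller then chooses from an infinite library.

The present work starts from two observations.

1) The hold (1.2) freezes the input between samples. This alone can make a positive sampling rate impossible, even for a feedback linearizable polynomial system in the plane (Example 2.3).

2) The hold also limits how often the controller takes a discontinuous decision. A static stabilizer cannot in general avoid such decisions [3]. One may therefore ask whether a bounded number of bits, at a bounded rate, is always enough.

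To isolate the second issue, we replace the constant controls of [11] by smooth static feedback laws $K_1,\dots,K_N$ and sample only the choice among them:

$$u(t)=K_j(x(t)),\qquad j=k(x(\tau_i)),\qquad t\in[\tau_i,\tau_{i+1}). \tag{1.3}$$

For smooth control-affine systems with a convex control set (hypothesis (H1) below), we prove the following.

∗ Asymptotic controllability is *necessary and sufficient* for global stabilization by (1.3). The maximum sampling period can be *prescribed arbitrarily*, and $N=n+1$ laws, each defined on an open set, suffice (Theorem 3.1). No growth condition and no assumption on the linearization is needed.

∗ If the drift is backward complete, all the laws are defined on $\Re^n\setminus\{0\}$ (Theorem 3.2).

∗ For every $n\ge2$ there is a system that requires at least $n$ laws, however small $h$ is (Theorem 3.3).

Non-affine systems that are asymptotically controllable with decaying controls are treated by adding integrators (Example 4.2).

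The proof uses Rifford's semiconcave control Lyapunov functions [18,19], the ordered patches of Ancona and Bressan [1,2], and the priority rule of [11]. The count $n+1$ is analogous to the dimension bounds for Lusternik–Schnirelmann category and for motion planning [6]. Three further steps are needed. We modify the Lyapunov function so that descent near the origin is slow. We place $n+1$ patchy feedbacks in general position, so that from each state one of them meets only transversal switchings. Finally, we smooth them in a way that serves all scales at once.

**Notations**

∗ $M:=\Re^n\setminus\{0\}$. The open ball with center $x$ and radius $r$ is $B(x,r)$, and $x'$ is the transpose of $x$. "Smooth" means $C^\infty$. The class $KL$ has its usual meaning.

∗ A function $W:M\to\Re$ is *semiconcave* if near each point $W(x)-C|x|^2$ is concave for some $C$. Its one-sided directional derivative is denoted by $DW(x;w)$.

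∗ We use these standard facts about a semiconcave $W$ (see [4]). It is locally Lipschitz. The derivative $DW(x;w)$ is concave and positively homogeneous in $w$, and lower semicontinuous in $(x,w)$. For given $x,w$ there are $\zeta\in\Re^n$ and $C$ such that $\zeta'w=DW(x;w)$ and $W(z)\le W(x)+\zeta'(z-x)+C|z-x|^2$ for $z$ near $x$.

# 2. Main Assumptions and Notions for Sampled-Data Switching

The following hypothesis is assumed throughout.

**(H1)** $f(x,u)=f_0(x)+G(x)u$, where $f_0,G$ are smooth and $f_0(0)=0$. The set $U$ is closed and convex, and $0\in U$.

Global asymptotic controllability is the following property.

**(H2)** There is $\sigma\in KL$ such that for every $x_0\in\Re^n$ some $u\in L^\infty_{loc}(\Re^+;U)$ produces a solution of (1.1) with $x(0)=x_0$ and $|x(t)|\le\sigma(|x_0|,t)$ for all $t\ge0$.

We say that **(H2′)** holds if, in addition, these controls can be chosen with a common bound for $|x_0|\le1$. The last hypothesis is needed only for Theorem 3.2.

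**(H3)** Every solution of $\dot x=f_0(x)$ exists for all negative times.

**Definition 2.1:** *A **bank of $N$ smooth feedback laws** is a family of smooth maps $K_j:D_j\to U$, $j=1,\dots,N$, where the sets $D_j\subseteq M$ are open. The bank **robustly globally stabilizes (1.1) with maximum sampling period $h>0$** if there exist a map $k:M\to\{1,\dots,N\}$, smooth functions $\rho_j:D_j\to(0,\infty)$ and $\sigma\in KL$ with the following property.*

*For every $x_0\in M$, every sequence $0=\tau_0<\tau_1<\dots\to\infty$ with $\tau_{i+1}-\tau_i\le h$, and every measurable $d:\Re^+\to\Re^n$ with $|d|\le1$, the solution of*

$$\dot x=f(x,K_j(x))+\rho_j(x)d(t),\qquad j=k(x(\tau_i)),\quad t\in[\tau_i,\tau_{i+1}), \tag{2.1}$$

*with $x(0)=x_0$ exists for all $t\ge0$, lies in $D_{k(x(\tau_i))}$ on each $[\tau_i,\tau_{i+1}]$, and satisfies*

$$|x(t)|\le\sigma(|x_0|,t),\qquad t\ge0. \tag{2.2}$$

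**Remark 2.2:** (a) The solutions of (2.1) never reach the origin. If $x_0=0$, one applies $u=0$. The laws are not required to extend continuously to the origin.

(b) The selector $k$ has no memory and does not know the schedule. The schedule $\tau_i=ih$ gives a switching controller with $N$ modes and dwell time $h$.

(c) If all $D_j=M$, then (2.1) is the zero-order-hold loop (1.2) for the system obtained from (1.1) by the input transformation $u=K_v(x)$, with new input $v\in\{1,\dots,N\}$.

The next example shows that the laws cannot be replaced by constants, even infinitely many.

**Example 2.3:** The system

$$\dot x_1=x_2,\qquad \dot x_2=-x_1^3+u,\qquad u\in\Re$$

satisfies (H1–3), and $u=x_1^3-x_1-x_2$ stabilizes it. For constant $u$ the potential $x_1^4/4-ux_1$ is strictly convex and coercive. Hence the solution through $(0,E)$ is periodic and nonconstant whenever $(E,u)\ne(0,0)$.

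Its period $T(E,u)$ is continuous, and scaling gives $T(\lambda^2E,\lambda^3u)=T(E,u)/\lambda$ for $\lambda>0$. Thus $T(E,u)\le C(|E|^3+u^2)^{-1/6}$. Given $h$, choose $E$ so large that $T(E,u)\le h$ for all $u$. For any feedback (1.2), the sampling period $T(E,k(0,E))$ then makes the closed-loop solution through $(0,E)$ periodic. ◁

Our first tool is a control Lyapunov function along which one can descend at a *bounded* rate. Its proof is in the Appendix.

**Lemma 2.4:** *Assume (H1–2) and let $h>0$. Put $L=+\infty$ if (H3) holds and $L=0$ otherwise. There is a semiconcave $W:M\to\Re$, with $W(x)\to-\infty$ as $x\to0$ and $W(x)\to+\infty$ as $|x|\to\infty$, such that each $x\in M$ has a control value $v_x\in U$ satisfying*

$$DW(x;f(x,v_x))<0, \tag{2.3}$$

$$DW(x;f(x,v_x))\ge-\frac1{2h}\qquad\text{if }W(x)\le L+1. \tag{2.4}$$

*Under (H2′), $v_x$ is bounded on bounded subsets of $M$.*

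Fix such a $W$. The shells $Q_q:=\{x\in M: q-1\le W(x)\le q\}$, $q\in\mathbb Z$, are compact and cover $M$.

**Lemma 2.5:** *There exist open balls $B_i$ with $\bar B_i\subset M$, polynomials $b_i$, control values $v_i\in U$ and numbers $c_i$, indexed by $i\in\mathbb Z$, such that:*

*(a) $c_i$ is nondecreasing in $i$, $c_i\to\pm\infty$ as $i\to\pm\infty$, and $|W-c_i|\le2$ on $\bar B_i$;*

*(b) the open sets $O_i:=\{z\in B_i:b_i(z)<0\}$ cover $M$, and every $z\in\partial B_i$ with $b_i(z)\le1$ belongs to $O_l$ for some $l<i$;*

*(c) $\nabla b_i(z)f(z,v_i)<0$ on $\bar B_i$;*

*(d) $DW(z;f(z,v_i))\ge-3/(4h)$ for all $z\in\bar B_i$ with $W(z)\le L$.*

**Proof:** Let $x\in M$. By semiconcavity and (2.3), there are a quadratic polynomial $\varphi_x$ with $\varphi_x(x)=W(x)$ and a radius $0<r_x\le\min\{1,|x|/2\}$ such that, for $|z-x|\le r_x$,

$$\varphi_x(z)\ge W(z)+|z-x|^2,\qquad \nabla\varphi_x(z)f(z,v_x)<0,\qquad |W(z)-W(x)|\le1 .$$

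If $W(x)\le L+1$, then (2.4) and lower semicontinuity let us decrease $r_x$ so that (d) holds on this closed ball with the control $v_x$. Otherwise (d) is vacuous there. Put

$$b_x:=4r_x^{-2}(\varphi_x-W(x))-1,\qquad c_x:=W(x)-r_x^2/2 .$$

The set $\tilde O_x:=\{z\in B(x,r_x):b_x(z)<0,\ W(z)>c_x\}$ is an open neighborhood of $x$. Cover each $Q_q$ by finitely many such sets with centers in $Q_q$. Enumerate all chosen centers as $x_i$, $i\in\mathbb Z$, so that $c_{x_i}$ is nondecreasing, and give the associated objects the index $i$. This yields (a), (c), (d) and the first part of (b).

If $z\in\partial B_i$ and $b_i(z)\le1$, then $W(z)\le\varphi_i(z)-r_i^2\le c_i$. The point $z$ lies in some $\tilde O_l\subseteq O_l$, and $c_l<W(z)\le c_i$ forces $l<i$. ◁

By (a), the balls $\bar B_i$ form a locally finite family in $M$. We now attach three objects to a sequence of *thresholds* $p=(p_i)\in(0,\tfrac12)^{\mathbb Z}$.

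**Patchy trajectories.** Put

$$P_i:=\{z\in\bar B_i:b_i(z)\le p_i\}\supseteq O_i,\qquad I(z):=\min\{i:z\in P_i\}.$$

By (b), $z\in B_{I(z)}$. Starting from $x$, apply the constant control $v_i$ with $i=I(x)$. By (c), $b_i$ decreases at a rate bounded away from zero, so the solution would reach $\partial B_i$ in finite time without leaving $P_i$. By (b), there is therefore a first time, which is positive, at which it meets $\bigcup_{l<i}P_l$. At that time we restart the procedure.

The result is the *$p$-trajectory* $\xi(t;x)$. Each of its tails is again a $p$-trajectory. The index decreases at every switching. Hence, by (a), the trajectory enters every set $\{W<c\}$ after finitely many switchings, and

$$W(\xi(t;x))\le W(x)+4. \tag{2.5}$$

**Smoothing.** Fix a smooth $\theta:\Re\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $0<\varepsilon\le\frac12$, put $\beta_i(z,\varepsilon):=\theta((b_i(z)-p_i)/\varepsilon)$ for $z\in\bar B_i$, and $\beta_i:=0$ elsewhere. Define

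$$\kappa_p(z,\varepsilon):=\sum_i\beta_i(z,\varepsilon)\prod_{l<i}\bigl(1-\beta_l(z,\varepsilon)\bigr)\,v_i,\qquad \kappa_p(z,0):=v_{I(z)}. \tag{2.6}$$

Given $z$, let $l$ be the least index with $z\in O_l$. Near $z$ we have $\beta_l=1$, so the terms with $i>l$ vanish and the weights sum to one. For $i<l$, property (b) shows that either $z\notin\partial B_i$ or $b_i(z)>1$. In both cases $\beta_i$ is smooth near $z$.

Consequently $\kappa_p$ is smooth on $M\times(0,\frac12]$. Its value is a convex combination of those $v_i$ for which $z\in\bar B_i$, and so belongs to $U$. Since $f$ is affine in $u$ and $DW(z;\cdot)$ is concave, (d) gives

$$DW\bigl(z;f(z,\kappa_p(z,\varepsilon))\bigr)\ge-\frac3{4h}\qquad\text{if }W(z)\le L. \tag{2.7}$$

**Regular points.** Let $i=I(z)$. If $b_i(z)=p_i$, then $z\notin O_i$. So there is a least index $l>i$ with $z\in P_l$, and (b) shows that $z\in B_l$.

**Definition 2.6:** *With this notation, $z$ is **regular** for $p$ if one of the following holds:*

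*(R1) $b_i(z)<p_i$;*

*(R2) $b_i(z)=p_i$, $b_l(z)<p_l$ and $\nabla b_i(z)f(z,v_l)<0$.*

Near a regular point, for all small $\varepsilon\ge0$, formula (2.6) takes a simple form. In case (R1), $\kappa_p=v_i$. In case (R2), $\kappa_p$ is a convex combination of $v_i$ and $v_l$, it equals $v_i$ where $b_i\le p_i$, and both controls make $b_i$ strictly decrease.

# 3. Main Results

The first theorem characterizes stabilizability in the sense of Definition 2.1. The second concerns the domains of the laws, and the third concerns their number.

**Theorem 3.1:** *For system (1.1) under (H1), the following are equivalent:*

*(i) The system is globally asymptotically controllable, that is, (H2) holds.*

*(ii) For some $h>0$, some finite bank of smooth feedback laws robustly globally stabilizes (1.1) with maximum sampling period $h$.*

*(iii) For every $h>0$, some bank of $n+1$ smooth feedback laws robustly globally stabilizes (1.1) with maximum sampling period $h$.*

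*The bank in (iii) can be chosen so that every $D_j$ contains a punctured neighborhood of the origin and, under (H2′), every $K_j$ is bounded on bounded sets.*

**Theorem 3.2:** *Under (H1–3), the bank in (iii) can be chosen with $D_1=\dots=D_{n+1}=\Re^n\setminus\{0\}$.*

**Theorem 3.3:** *For every $n\ge2$ there is a system on $\Re^n$ satisfying (H1–3), with $U$ compact, such that no bank of fewer than $n$ laws robustly globally stabilizes it with any maximum sampling period $h>0$.*

**Remark 3.4:** For $n\ge2$, the least number of laws that serves all systems satisfying (H1–2) is thus $n$ or $n+1$. We do not determine which. Theorems 3.1 and 3.2 are existence results, and they give no quantitative bound on the margins $\rho_j$ or on the derivatives of the laws.

Theorem 3.3 is proved in Example 4.1. The other two theorems rest on the following lemmas, the first of which accounts for the number $n+1$.

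**Lemma 3.5:** *There exist threshold sequences $p^1,\dots,p^{n+1}$ such that, for every $x\in M$, there is a $j$ for which all points of the $p^j$-trajectory from $x$ are regular for $p^j$.*

**Proof:** Consider first one sequence $p$ and its trajectory from $z_0=x$. Let $i_0>i_1>\dots$ be the successive indices, $z_1,z_2,\dots$ the switching points, and $t_1,t_2,\dots$ the durations of the arcs. Writing $\Phi^i$ for the flow of $f(\cdot,v_i)$, we have

$$z_r=\Phi^{i_{r-1}}_{t_r}(z_{r-1}),\qquad r\ge1. \tag{3.1}$$

Interior points of the arcs satisfy (R1), by Lemma 2.5(c).

A switching point $z_r$ is the first point of its arc in $\bigcup_{l<i_{r-1}}P_l$, so it is interior to none of these sets. By Lemma 2.5(b), whenever $z_r\in P_l$ with $l<i_{r-1}$, we therefore have $z_r\in B_l$ and $b_l(z_r)=p_l$. In particular,

$$b_{i_r}(z_r)=p_{i_r},\qquad \nabla b_{i_r}(z_r)f(z_r,v_{i_{r-1}})\le0 .$$

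Moreover, $z_r\in P_{i_{r-1}}$ and $b_{i_{r-1}}(z_r)<p_{i_{r-1}}$. Hence the trajectory can contain a non-regular point only in one of three cases:

(A) $b_{i_0}(x)=p_{i_0}$;

(B) for some $s\ge1$, $\nabla b_{i_s}(z_s)f(z_s,v_{i_{s-1}})=0$;

(C) for some $s\ge1$ and some $l$ with $i_s<l<i_{s-1}$, $b_l(z_s)=p_l$.

A *pattern* consists of one of these cases together with the indices $i_0,\dots,i_s$, and also $l$ in case (C). We take $s=0$ in case (A). There are countably many patterns.

For a given pattern, regard $x$ and $t=(t_1,\dots,t_s)$ as free variables in (3.1), and define

$$E(x,t):=\begin{cases}b_{i_0}(x)&\text{in case (A)},\\ \bigl(b_{i_1}(z_1),\dots,b_{i_s}(z_s)\bigr)&\text{in case (B)},\\ \bigl(b_{i_1}(z_1),\dots,b_{i_s}(z_s),b_l(z_s)\bigr)&\text{in case (C)}.\end{cases}$$

This map is smooth on an open set and *does not depend on $p$*. Let $e$ be its number of components.

If the $p$-trajectory from $x$ realizes the pattern with durations $t$, then $E(x,t)$ is a list of $e$ distinct coordinates of $p$. At such a point,

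$$\operatorname{rank}\frac{\partial E}{\partial t}\le e-1. \tag{3.2}$$

Indeed, in cases (A) and (C) there are only $e-1$ time variables. In case (B) there are $e$ of them, but the column belonging to $t_s$ is zero.

Now fix $n+1$ patterns, with maps $E_j$ having $e_j$ components, and put

$$\mathbf E(x,t^1,\dots,t^{n+1}):=\bigl(E_1(x,t^1),\dots,E_{n+1}(x,t^{n+1})\bigr).$$

Suppose that, for some $x$ and every $j$, the $p^j$-trajectory from $x$ realizes the $j$-th pattern. By (3.2), at the corresponding point

$$\operatorname{rank}D\mathbf E\le n+\sum_{j=1}^{n+1}(e_j-1)=\sum_{j=1}^{n+1}e_j-1 .$$

So a fixed list of $\sum e_j$ distinct coordinates of $(p^1,\dots,p^{n+1})$ is a critical value of $\mathbf E$.

Choose all $p^j_i$ independently and uniformly in $(0,\frac12)$. By Sard's theorem, this list is a critical value with probability zero. There are countably many choices of $n+1$ patterns, so almost every $(p^1,\dots,p^{n+1})$ has the required property. ◁

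Fix $p$ and $0<\delta\le\frac12$. An absolutely continuous $y:[0,T']\to M$ is called a *$\delta$-solution* if, for almost every $t$, there is $\varepsilon\in[0,\delta]$ with

$$\bigl|\dot y(t)-f\bigl(y(t),\kappa_p(y(t),\varepsilon)\bigr)\bigr|\le\delta .$$

Arcs of $p$-trajectories are $\delta$-solutions for every $\delta$. The next lemma is proved in the Appendix.

**Lemma 3.6:** *Suppose that the $p$-trajectory $\xi$ from $x^*$ is defined on $[0,T]$ and regular at all times in $[0,T)$. For every $\eta>0$ there is $\delta>0$ such that every $\delta$-solution $y:[0,T']\to M$ with $T'\le T$ and $|y(0)-x^*|\le\delta$ satisfies $|y(t)-\xi(t)|<\eta$ on $[0,T']$.*

**Proof of Theorems 3.1 and 3.2:** Clearly (iii) implies (ii). If (ii) holds, the closed-loop controls with $d=0$ and $\tau_i=ih$ verify (H2).

Assume (i) and fix $h>0$. Take $L,W$ from Lemma 2.4, the patches from Lemma 2.5, and $p^1,\dots,p^{n+1}$ from Lemma 3.5. Denote the $p^j$-trajectories by $\xi_j$.

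*Step 1: The domains and the laws.* Let $D_j$ be the set of $x\in M$ for which there is $T\ge0$ such that

$$W(\xi_j(T;x))<L-2\quad\text{and}\quad \xi_j(t;x)\text{ is regular for all }t\in[0,T). \tag{3.3}$$

This set is open, by Lemma 3.6 applied to nearby $p^j$-trajectories. Taking $T=0$ shows that it contains the punctured neighborhood $\{W<L-2\}$ of the origin. In particular, **$D_j=M$ under (H3)**.

The arc in (3.3) lies in $D_j$, and so does every $p^j$-trajectory all of whose points are regular. By Lemma 3.5, the $D_j$ cover $M$.

We shall choose smooth $\rho_j:D_j\to(0,\frac12]$ and put

$$K_j(x):=\kappa_{p^j}(x,\rho_j(x)).$$

These maps are smooth and take values in $U$. Under (H2′) they are bounded on bounded sets, because $z\in\bar B_i$ implies $|x_i|\le2|z|$. By *mode $j$* we mean the system

$$\dot y=f(y,K_j(y))+\rho_j(y)d(t),\qquad y\in D_j,\quad |d|\le1. \tag{3.4}$$

*Step 2: The choice of $\rho_j$.* Put $m_q:=\min\{q,L\}-2$.

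**FACT:** *The functions $\rho_j$ can be chosen so that the following hold.*

*(F1) Along every solution of (3.4), $\frac d{dt}W(y(t))\ge-1/h$ for almost all $t$ with $W(y(t))\le L$.*

*(F2) Each $Q_q$ is a union of sets $A_{q,j}\subseteq D_j$, $j=1,\dots,n+1$, and there are numbers $T_q,\mu_q$ such that every maximal solution of mode $j$ starting in $A_{q,j}$ reaches $\{W=m_q\}$ by time $T_q$, with $W\le\mu_q$ until then. For $q\le L$ one can take $\mu_q=q+5$.*

To prove the Fact, we impose positive upper bounds on $\rho_j$ over a locally finite family of subsets of $D_j$. A partition of unity then provides a smooth positive $\rho_j$ that respects all the bounds.

First require $\rho_j\le\frac12$. Next, cover $M$ by a locally finite family of open balls on each of which $W$ has a Lipschitz constant $\Lambda$, and require $\Lambda\rho_j\le1/(4h)$ on each ball. Since $\frac d{dt}W(y)=DW(y;\dot y)$ almost everywhere, (2.7) gives (F1).

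For (F2) we use the following consequence of Lemma 3.6. Suppose that $\xi_j(\cdot\,;x^*)$ is regular on $[0,T)$, lies in an open set $Y\subseteq D_j$ on $[0,T]$, and satisfies $W<c$ at time $T$. Let $\Gamma\subset Y$ be a small compact neighborhood of this arc. Then there is $\delta>0$, independent of $\rho_j$, such that $B(x^*,\delta)\subset\Gamma$ and:

(∗) If a solution $y$ of mode $j$ starts in $B(x^*,\delta)$ and satisfies $\rho_j(y(t))\le\delta$ on $[0,T']$ with $T'\le T$, then $y([0,T'])\subset\operatorname{int}\Gamma$. If $T'=T$, then also $W(y(T))<c$.

*Shells with $q\le L$.* For $x^*\in Q_q$, choose $j$ by Lemma 3.5, and let $T$ be the first time at which $W(\xi_j(T;x^*))=q-3$. By (2.5), we may apply (∗) with

$$Y=D_j\cap\{q-4<W<q+5\},\qquad c=q-2 .$$

Finitely many of the balls $B(x^*,\delta)$ cover $Q_q$. For each of them, require $\rho_j\le\delta$ on the corresponding $\Gamma$. By the choice of $Y$, these sets $\Gamma$ form a locally finite family as $q$ varies.

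By (∗), a solution of mode $j$ starting in such a ball cannot leave $\Gamma$ before time $T$, and it reaches $\{W=q-2\}$ by then if it starts in $Q_q$. Let $A_{q,j}$ be the part of $Q_q$ covered by the balls associated with $j$. This gives (F2) for $q\le L$.

*Shells with $q>L$.* These occur only when $L=0$. Trajectories from infinitely many such shells may pass through one compact set, so the preceding argument does not give local finiteness. We use an exhaustion of $D_j$ instead.

Fix $j$ and compact sets $C_0=\emptyset,C_1,C_2,\dots$ with $C_s\subset\operatorname{int}C_{s+1}$ and $\bigcup_s C_s=D_j$. For $x^*\in C_s$, apply (∗) to the arc (3.3), with $Y=D_j$ and $c=-2$. Cover $C_s$ by finitely many of the resulting balls, and for each of them require

$$\rho_j\le\delta\quad\text{on }\Gamma\setminus\operatorname{int}C_{s-1}.$$

Every compact subset of $D_j$ lies in $\operatorname{int}C_{s-1}$ for large $s$, so these requirements are locally finite in $D_j$.

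By (∗), a solution of mode $j$ starting in $C_s$ reaches $C_{s-1}\cup\{W\le-2\}$. It does so within a time, and inside a compact subset of $D_j$, that depend only on $s$ and $j$. By induction on $s$, the same is true with the target $\{W\le-2\}$ alone.

Since the $D_j$ cover $M$, the compact shell $Q_q$ is covered by the $n+1$ sets $C_s$ belonging to $j=1,\dots,n+1$, for some large $s$. Their intersections with $Q_q$ serve as the $A_{q,j}$. The Fact is proved.

We also record a consequence of (F1). For every solution $y$ of (3.4),

$$W(y(s))>q-1,\quad W(y(t))=m_q,\quad t\ge s\qquad\Longrightarrow\qquad t>s+h. \tag{3.5}$$

Indeed, $m_q+1\le\min\{q-1,L\}$. So there is a last time in $(s,t)$ at which $W=m_q+1$, and by (F1) the remaining descent takes time at least $h$.

*Step 3: The selector.* For a maximal solution $y$ of mode $j$ starting in $A_{q,j}$, let $T(y)\le T_q$ be the first time at which $W(y)=m_q$. Let $\Omega_{q,j}$ be the union of all the arcs $y([0,T(y)])$. Then

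$$A_{q,j}\subseteq\Omega_{q,j}\subseteq D_j\cap\{W\le\mu_q\}. \tag{3.6}$$

Order the pairs $(q,j)$ lexicographically. The *label* of $x\in M$ is the least pair with $x\in\Omega_{q,j}$. It exists because the $A_{q,j}$ cover $M$ and $\mu_q\to-\infty$ as $q\to-\infty$. Define $k(x)$ to be the second entry of the label.

If $W(x)\le q$, then the first entry of the label is at most $q$. Equivalently, a point with label $(q,j)$ satisfies $W>q-1$.

*Step 4: Stability.* Fix a schedule and a disturbance, and suppose that $x(\tau_i)$ has label $(q,j)$. Then $x(\tau_i)=y(s)$ for a solution $y$ of mode $j$ with $y(0)\in A_{q,j}$ and $s\le T(y)$.

After time $s$, replace the disturbance driving $y$ by the actual disturbance from time $\tau_i$ onwards. The resulting maximal solution $\tilde y$ still starts in $A_{q,j}$, and $T(\tilde y)\ge s$. Since $W(\tilde y(s))>q-1$, (3.5) gives $T(\tilde y)>s+h$.

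Therefore the solution of (2.1) exists on $[\tau_i,\tau_{i+1}]$, equals $\tilde y(s+t-\tau_i)$ there, and stays in $\Omega_{q,j}$. In particular, the label at $\tau_{i+1}$ is at most $(q,j)$.

If the label is unchanged, the same argument applies with the same $\tilde y$ and with $s$ increased by $\tau_{i+1}-\tau_i$. Since $T(\tilde y)\le T_q$, the label $(q,j)$ is in force for a total time of at most $T_q$.

The solution thus exists for all $t\ge0$ and stays in the required domains. Let $W(x_0)\le q$. By (3.6),

$$W(x(t))\le\max_{r\le q}\mu_r\qquad\text{for all }t\ge0,$$

and the right-hand side equals $q+5$ when $q\le0$. Furthermore, for every integer $r<\min\{q,0\}$,

$$W(x(t))\le r+5\qquad\text{for all }t\ge(n+1)(T_{r+1}+\dots+T_q).$$

These estimates express Lagrange stability, Lyapunov stability and uniform attractivity, uniformly in the schedule and the disturbance. They imply (2.2) by the standard construction of a $KL$ bound (see the proof of Theorem 3.1 in [11]). Together with Step 1, this proves both theorems. ◁

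# 4. Examples and Applications

The first example proves the lower bound. The second extends Theorem 3.1 to systems that are not affine in the control.

**Example 4.1 (Proof of Theorem 3.3):** Write $x=(y,z)\in\Re^{n-1}\times\Re$ and let $U=[-1,1]^{n-1}$. Choose a smooth $\gamma:\Re^{n-1}\to[0,1]$ with $\gamma(y)=1$ if $\min_i|y_i|\le2$ and $\gamma(y)=0$ if $\min_i|y_i|\ge3$. Consider

$$\dot y_i=-y_i+z^2(y_i+u_i)\quad(i=1,\dots,n-1),\qquad \dot z=-z+\gamma(y)z^3. \tag{4.1}$$

Hypothesis (H1) is clear. In backward time $|z|$ grows at most exponentially, and the equations for $y$ are linear in $y$, so (H3) holds.

To verify (H2), apply constant controls $u_i=\pm1$ with $u_iy_i(0)\ge0$. As long as $|z|\ge1$, we have

$$\frac d{dt}(u_iy_i)\ge z^2,\qquad \frac d{dt}\ln|z|\le z^2 .$$

If $|z|\ge1$ persists, then $\int_0^tz^2$ reaches the value $3$ by time $3$, and $|z|\le e^3|z(0)|$ until then. From that moment all $|y_i|\ge3$, so $\dot z=-z$. Hence the solution enters $\{|z|<1\}$ in finite time, and then it enters $\{|z|<\frac12\}$.

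By continuous dependence and compactness, this can be achieved with time and excursion bounded uniformly over bounded sets of initial states. On the invariant set $\{|z|<\frac12\}$, the control $u=0$ gives $\frac d{dt}|x|\le-\frac34|x|$. Thus (H2) holds.

Now suppose that a bank of $N$ laws robustly globally stabilizes (4.1) with maximum sampling period $h$. Choose $z_0\ge2e^h$ so large that the solution of $\dot z=-z+z^3$ from $z_0$ escapes before time $h$.

Every solution of (4.1) with $z(0)=z_0$ satisfies $z\ge2$ on $[0,h]$ for as long as it exists. When $y_i\ge2$, we then have $\dot y_i\ge z^2-2>0$. So the inequality $y_i>2$, once true, persists up to time $h$, and the same holds for $y_i<-2$.

For $j=1,\dots,N$ and $s\in\{-1,1\}^{n-1}$, let $S_{j,s}$ be the set of $y_0\in[-3,3]^{n-1}$ such that the solution of $\dot x=f(x,K_j(x))$ from $(y_0,z_0)$ exists in $D_j$ on $[0,h]$ and satisfies $s_iy_i(h)>2$ for all $i$. These sets have three properties:

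∗ They are relatively open, by continuous dependence, and for fixed $j$ they are pairwise disjoint.

∗ They cover the cube. Indeed, the solution with $j=k(y_0,z_0)$ exists on $[0,h]$. By the choice of $z_0$, it has $\gamma(y)<1$ at some time. All $|y_i|$ exceed $2$ at that time, and hence also at time $h$.

∗ None of them meets two opposite faces, since $S_{j,s}$ misses the face $y_i=-3s_i$.

Lebesgue's covering theorem (see [10]) states that if finitely many open sets cover a cube of dimension $n-1$ and none meets two opposite faces, then some point lies in at least $n$ of them. These $n$ sets have distinct indices $j$. Hence $N\ge n$. ◁

The lower bound used only the continuous dependence of solutions on the initial state. It therefore also holds for smooth time-varying laws, and for smooth dynamic laws with a fixed initial controller state.

**Example 4.2:** Let $F:\Re^n\times\Re^m\to\Re^n$ be smooth, with $F(0,0)=0$. Suppose that $\dot x=F(x,w)$ is asymptotically controllable with decaying controls. That is, for some $\sigma\in KL$, every $x_0$ has a measurable control with $|x(t)|+|w(t)|\le\sigma(|x_0|,t)$ for all $t\ge0$. We claim that, for every $h>0$, the extended system

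$$\dot x=F(x,w),\qquad\dot w=u,\qquad u\in\Re^m \tag{4.2}$$

is robustly globally stabilized, with maximum sampling period $h$, by a bank of $n+m+1$ smooth laws.

System (4.2) satisfies (H1), so by Theorem 3.1 it suffices to check (H2). Let $|(x_0,w_0)|\le s$, where $s$ is an integer power of $2$. Choose $T\ge1$, depending only on $s$, with $\sigma(s,T)\le s/4$.

Approximate the given control in $L^1(0,T)$ by smooth functions $\tilde w$ with $\tilde w(0)=w_0$, $\tilde w(T)=0$ and $|\tilde w|\le s+\sigma(s,0)$. A sufficiently close approximation changes $x(t)$ by at most $s/4$ on $[0,T]$. The control $u=\dot{\tilde w}$ then brings the norm of $(x,w)$ to at most $s/2$ at time $T$, and keeps it below $2s+2\sigma(s,0)$ meanwhile. Repeating this with $s/2,s/4,\dots$ gives (H2). ◁

# Appendix

**Proof of Lemma 2.4:** We use the following form of Rifford's theorem [18,19]; see also Lemmas 2.7, 2.8 and Remark 2.9 in [13].

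*Let $F(x,w)$ be continuous and locally Lipschitz in $x\in\Re^n$, uniformly for $w$ in the closed unit ball of $\Re^m$, with $F(0,0)=0$. Suppose that $\dot x=F(x,w)$, $|w|\le1$, is globally asymptotically controllable. Then there is a continuous, positive definite and radially unbounded $V$, semiconcave on $M$, such that each $x\in M$ has a $w$ with $|w|\le1$ and $DV(x;F(x,w))<0$.*

*Step 1: Reduction to bounded controls.* For $x\ne0$, (H2) gives a control and a time at which the norm of the solution is less than $|x|/2$. The same control and time work for nearby initial states $x_0$, with the bound $|x(t)|\le2\sigma(|x_0|,0)$. So finitely many controls serve each set $\{2^{q-1}\le|x_0|\le2^q\}$.

Apply such a control until the norm is halved for the first time, and then start again. A stage that starts with norm $s$ satisfies $s/2\le|x(t)|\le2\sigma(s,0)$. Its duration and its control are bounded for $s$ in compact subsets of $(0,\infty)$. Hence there is a smooth $a:(0,\infty)\to(0,\infty)$ such that $|u(t)|\le a(|x(t)|)$ almost everywhere along all these trajectories. Under (H2′), $a$ can be taken bounded near zero.

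Let $\pi_U$ be the metric projection onto $U$. It is $1$-Lipschitz and $\pi_U(0)=0$. For $|w|\le1$ put

$$F(x,w):=\lambda(|x|)\,f\bigl(x,\pi_U(a(|x|)w)\bigr),\qquad F(0,w):=0 .$$

Here $\lambda(r):=\int_0^{\min\{r,1\}}ds/C(s)$. The function $C\ge1$ is continuous and nonincreasing, and $C(r)$ bounds both the size and the local Lipschitz constant in $x$ of the second factor on $\{r\le|x|\le1\}$. Then $F$ is locally Lipschitz on $\Re^n$, uniformly in $w$.

After a change of time, the above trajectories solve $\dot x=F(x,w)$, and the stage durations are still locally bounded in $s$. So this system is globally asymptotically controllable. Rifford's theorem yields $V$ such that

$$\text{each }x\in M\text{ has a }u\in U\text{ with }|u|\le a(|x|)\text{ and }DV(x;f(x,u))<0. \tag{A1}$$

*Step 2: Rescaling $V$.* Put $g:=\chi f_0$, where $\chi\equiv1$ if (H3) holds. Otherwise let $\chi:\Re^n\to[0,1]$ be smooth, compactly supported and equal to $1$ on the unit ball. In both cases the flow $\Phi_t$ of $g$ is defined for all $t\le0$ and fixes the origin. Hence

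$$\omega(s):=\max\{V(\Phi_{-t}(y)):V(y)\le s,\ 0\le t\le1\}$$

is finite, is at least $s$, and tends to $0$ as $s\to0$.

Choose $s_q>0$, $q\in\mathbb Z$, with $s_{q+1}\ge2\omega(s_q)$. Choose a smooth $\psi:(0,\infty)\to\Re$ with positive derivative and $\psi(s_q)=q/2$. Then $W_0:=\psi\circ V$ is semiconcave on $M$, tends to $-\infty$ at the origin, and tends to $+\infty$ at infinity.

If $0\le t\le1$ and $s_{q-1}<V(\Phi_t(x))\le s_q$, then $V(x)\le s_{q+1}$. So $W_0$ drops by at most $1$ in time at most $1$ along $g$. By iteration,

$$W_0(\Phi_t(x))\ge W_0(x)-1-t\qquad\text{whenever }t\ge0\text{ and }\Phi_t(x)\text{ exists}. \tag{A2}$$

*Step 3: Regularization along the drift.* Define

$$W_1(x):=\inf\{W_0(\Phi_t(x))+2t:\ t\ge0,\ \Phi_t(x)\text{ exists}\}. \tag{A3}$$

By (A2), $W_0-1\le W_1\le W_0$.

Let $Q\subset M$ be compact. Consider the pairs $(t,x)$ with $t\ge0$, $x\in Q$ and $W_0(\Phi_t(x))+2t\le W_0(x)$. By (A2), they have $t\le1$, and $\Phi_t(x)$ lies in a fixed compact set $Q'\subset M$. They therefore form a closed subset of the compact set

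$$\{(t,\Phi_{-t}(y)):0\le t\le1,\ y\in Q'\},$$

which lies in the open domain of the flow. It follows that the infimum in (A3) is attained.

It also follows that there are $r,C>0$ with the following property. For each $x\in Q$ with minimizer $t$, the function $z\mapsto W_0(\Phi_t(z))+2t$ is defined on $B(x,r)$, and is Lipschitz and semiconcave there with constant $C$. This function majorizes $W_1$ and agrees with it at $x$. Hence $W_1$ is locally Lipschitz, and

$$W_1(x+w)+W_1(x-w)-2W_1(x)\le2C|w|^2\qquad(x\in Q,\ |w|<r).$$

So $W_1$ is semiconcave.

From (A3) we have $W_1(x)\le W_1(\Phi_s(x))+2s$ for small $s>0$. Consequently

$$DW_1(x;g(x))\ge-2. \tag{A4}$$

Next, each $x\in M$ has a $u\in U$ with $|u|\le a(|x|)$ and $DW_1(x;f(x,u))<0$. There are two cases.

a) The time $t=0$ is a minimizer in (A3). Then $W_1\le W_0$ with equality at $x$, and the control from (A1) works.

b) Some $t>0$ is a minimizer. Then $W_1(\Phi_s(x))\le W_1(x)-2s$ for $0\le s\le t$. Hence $\chi(x)DW_1(x;f_0(x))\le-2$, and $u=0$ works.

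Where $\chi(x)<1$, take $v_x:=u$. Where $\chi(x)=1$, the function $\vartheta\mapsto DW_1(x;f(x,\vartheta u))$ is continuous on $[0,1]$. It is at least $-2$ at $\vartheta=0$, by (A4), and negative at $\vartheta=1$. So it takes a value in $[-2,0)$ at some $\vartheta$, and we put $v_x:=\vartheta u\in U$.

Finally, set $W:=W_1/(4h)+c$. If $L=0$, choose $c$ so large that $\{W\le1\}$ lies in the unit ball; otherwise take $c=0$. Then (2.3) and (2.4) hold, and the bound $|v_x|\le a(|x|)$ gives the last assertion. ◁

**Proof of Lemma 3.6:** Let $y_\nu:[0,T_\nu]\to M$ be $\delta_\nu$-solutions with $T_\nu\le T$, $|y_\nu(0)-x^*|\le\delta_\nu$ and $\delta_\nu\to0$. It suffices to show that $y_\nu-\xi\to0$ uniformly. Every statement about $y_\nu$ below refers to the part of the interval in question on which $y_\nu$ is defined.

Let $S$ be the supremum of those $s\in[0,T]$ for which $y_\nu-\xi\to0$ uniformly on $[0,s]$. Near $z:=\xi(S)$ only finitely many $v_i$ occur in (2.6), so the velocities are uniformly bounded there. The convergence is therefore uniform on $[0,S]$.

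Suppose that $S<T$. Then $z$ is regular. Put $i=I(z)$, and choose a neighborhood of $z$ on which $\kappa_p$ has the form described after Definition 2.6. By the velocity bound, there is $s\in(0,T-S]$ such that $y_\nu$ stays in this neighborhood on $[S,S+s]$ for large $\nu$. We may take $s$ so small that $\xi$ follows the control $v_i$ on this interval.

In case (R1), the control along $y_\nu$ equals $v_i$ throughout the interval.

In case (R2), after shrinking the neighborhood if necessary, $b_i(y_\nu)$ decreases at a rate bounded away from zero, uniformly for large $\nu$. Also $b_i(y_\nu(S))\to p_i$. Hence $b_i(y_\nu)\le p_i$, and the control equals $v_i$, except on an initial subinterval whose length tends to zero.

In both cases Gronwall's inequality gives uniform convergence on $[S,S+s]$. This contradicts the definition of $S$, so $S=T$. ◁
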